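\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{prop}[theorem]{{\sc Proposition}}
\newtheorem{cor}[theorem]{{\sc Corollary}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{{\sc Remark}}
\numberwithin{equation}{section}

\def\rr{\mathbb R}
\def\zz{\mathbb Z}
\def\torus{\mathbb T}
\def\erw{\mathbb E}
\def\calh{{\mathcal H}}
\def\calw{{\mathcal W}}
\def\calk{{\mathcal K}}
\def\calx{{\mathcal X}}
\def\phi{\varphi}
\def\on{\operatorname}
\def\tr{\on{tr}}
\def\adj{\on{adj}}
\def\avg{\on{avg}}
\def\HS{\mathrm{HS}}
\def\TR{\mathrm{tr}}

\begin{document}

\title[A microscopic Berry--Esseen inequality]{A microscopic Berry--Esseen inequality for linear statistics of Haar distributed matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear statistics of Haar distributed unitary, special orthogonal and symplectic $n\times n$ matrices are known to be asymptotically Gaussian for several separate classes of test functions. For an arbitrary nonconstant square integrable test function, taken to be even outside the unitary case, we bound the Kolmogorov and Wasserstein distances to the normal law in terms of its standardized increments over distances of order $1/n$ alone. The constant is absolute, and the variance may be bounded or divergent. This yields the rate $1/n$ for Lipschitz functions and a central limit theorem for all such functions of bounded mean oscillation. A reverse inequality shows that, if the increments are uniformly negligible, a Lindeberg condition is necessary and sufficient for asymptotic normality. For unitary matrices and test functions whose $H^{1/2}$ seminorm is of the order of the standard deviation, negligibility is itself necessary and sufficient.
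\end{abstract}

\maketitle

\section{Introduction}

Let $M_n$ be a Haar distributed element of the unitary group $\on{U}_n$, with eigenvalues $e^{i\theta_1},\dots,e^{i\theta_n}$, and let $f$ be a nonconstant real function on the circle $\torus$. If $f$ is square integrable, the linear statistic $\sum_j f(\theta_j)$ has a finite variance $\sigma_n(f)^2$, and we write $W_n(f)$ for its standardization. Two groups of results assert that $W_n(f)$ is asymptotically normal. In the first, the variance stays bounded. It contains the strong Szeg\H{o} theorem, which covers all $f$ in the Sobolev space $H^{1/2}$ (see \cite{Joh88, DE}), and its mesoscopic versions \cite{Sos00}. In the second, the variance diverges, as it does for indicators of arcs \cite{CL, Wie}, for the logarithm of the characteristic polynomial \cite{KS}, and for traces of high powers \cite{Rains}. Further classes of rough test functions are studied in \cite{DE, Sos02, BD}.

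Rates of convergence have likewise been obtained class by class. For trigonometric polynomials they are superexponential by work of Johansson \cite{Joh97}; see \cite{JL, CJL} for growing degrees. D\"obler and Stolz \cite{DS}, whose note is our starting point, considered infinite Fourier series with coefficients $\on{O}(|j|^{-\kappa})$, $\kappa>1$. They obtained the Wasserstein rate $n^{-(\kappa-1)/(\kappa+5/2)}$, and observed that their method does not reach all of $H^{1/2}$. For the sine process at scale $R$, Bufetov \cite{Buf} proved the Kolmogorov bounds $C/\log R$ for smooth and $C/R$ for holomorphic test functions. When the variance diverges, Berry--Esseen bounds are available for arcs \cite{FTW}, and for dilates of bounded functions under rather general determinantal processes whose variances grow like a power \cite{DGTT}.

In this paper we prove one inequality that applies to all square integrable test functions, with arbitrary dependence on $n$. Let $\vartheta$ be uniform on $\torus$, let $\vartheta'$ be uniform on the arc of length $2\pi/n$ centered at $\vartheta$, and set
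\begin{equation}\label{defs}
D_n=\frac{f(\vartheta')-f(\vartheta)}{\sigma_n(f)},\qquad
\mu_n^2=\sup_{J}\,\erw[D_n^2\mid \vartheta\in J],\qquad
L_n=n\,\erw\min(D_n^2,|D_n|^3),
\end{equation}
where $J$ runs through the arcs of length $2\pi/n$. Thus $\mu_n$ plays the part of the largest standard deviation of a summand, and $L_n$ that of a truncated Lyapunov ratio. If $\zeta$ is standard normal and $d$ is the Kolmogorov or the Wasserstein distance, then Theorem \ref{main} states that
$$ c\,\min(L_n,1)^2-\mu_n\ \le\ d(W_n(f),\zeta)\ \le\ C\,(\mu_n+L_n) $$
with absolute constants. Apart from the normalization, only the behavior of $f$ on the scale of one eigenvalue spacing enters.

The upper bound contains the classical Berry--Esseen theorem for iid summands, the optimal rate for arcs, and a quantitative CLT on all of $H^{1/2}$. It gives the rate $1/n$ for Lipschitz functions, and a CLT for every nonconstant function of bounded mean oscillation. It is never smaller than a multiple of $1/n$, so it does not recover the faster rates for polynomials. The two bounds together show that, if $\mu_n\to0$, the CLT holds exactly when $L_n\to 0$. For test functions with $H^{1/2}$ seminorm $\on{O}(\sigma_n)$, in particular for all real linear statistics built from the first $\on{O}(n)$ traces of powers, no side condition is needed: the CLT on $\on{U}_n$ holds exactly when $\mu_n\to0$ (Theorem \ref{sobolev}). We do not know whether $\mu_n\to 0$ is necessary for general square integrable test functions.

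The main difficulty is that the characteristic function has to be controlled up to frequencies of order $1/\mu_n$, where $e^{itf}$ is far from constant. We show that the error at frequency $t$ is damped exponentially by the variance of the linear statistic of $e^{itf}$, and that this variance can be small only on a set of frequencies of small measure. Section \ref{setup} fixes a notation that also covers the orthogonal and symplectic cases. Section \ref{tools} contains the estimates just described. The main theorem is stated and proven in Section \ref{rates}, and the criteria for asymptotic normality are derived in Section \ref{criteria}.

\section{Set-up and background}
\label{setup}

We identify $\torus$ with $(-\pi,\pi]$. Integrals over $\torus$ and the norms $\|\cdot\|_p$ refer to the uniform probability measure, and $\avg_J$ denotes the mean over a set $J$. For a function $g$ with Fourier coefficients $\hat g_j$, we write $g_{>M}$ for the part of its Fourier series with $|j|>M$, and we put $\Delta g(x,y)=g(x)-g(y)$. The $H^{1/2}$ seminorm is given by
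\begin{equation}\label{douglas}
|g|_{1/2}^2=\sum_{j\in\zz}|j|\,|\hat g_j|^2=\iint\frac{|\Delta g(x,y)|^2}{|e^{ix}-e^{iy}|^2}\,dx\,dy .
\end{equation}
This is a constant multiple of the Dirichlet integral of the harmonic extension of $g$, so it is invariant under M\"obius automorphisms of the disk. For operators, $\|\cdot\|$, $\|\cdot\|_\HS$ and $\|\cdot\|_\TR$ are the operator, Hilbert--Schmidt and trace norms. The letters $c,C$ denote positive constants that may change from line to line and are absolute unless stated otherwise.

From now on $M_n$ is Haar distributed on one of $\on{U}_n$, $\on{SO}_n$, the coset $\on{O}_n\setminus\on{SO}_n$, and (for even $n$) $\on{USp}_n$. Outside the unitary case the spectrum consists of pairs $e^{\pm i\theta_j}$ and possibly of deterministic eigenvalues $\pm1$. So only the even part of a test function contributes to the fluctuations, and we let $\theta_1,\dots,\theta_m$ comprise one angle from each pair. In these cases we call a function \emph{admissible} if it is even. In the unitary case all functions are admissible, and $m=n$. Put
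$$S(f)=\sum_{j=1}^m f(\theta_j)-\erw\sum_{j=1}^m f(\theta_j).$$

Let $N=n$, $n-1$, $n+1$ in the unitary, orthogonal and symplectic cases, respectively. The functions $e_k(x)=e^{ikx}$ with $k\in\zz+\frac{N-1}2$ form an orthonormal basis of $\on{L}^2(-\pi,\pi)$. Let $\calh$ be this whole space for $\on{U}_n$, the subspace of even functions for $\on{SO}_{2m}$ and $\on{O}_{2m+1}\setminus\on{SO}_{2m+1}$, and the subspace of odd functions otherwise. Admissible functions act on $\calh$ by multiplication. Let $P$ and $Q$ be the restrictions to $\calh$ of the projections onto the frequencies $|k|<N/2$ and $|k|>N/2$. Then $P$ has rank $m$. With $s_N(x)=\sin(Nx/2)/\sin(x/2)$, its kernel is
$$K(x,y)=s_N(x-y)\qquad\text{or}\qquad K(x,y)=\tfrac12\big(s_N(x-y)\pm s_N(x+y)\big),$$
and we set $\gamma=1$ or $\gamma=\frac12$ accordingly. The symmetric measure $\nu=K(x,y)^2\,dx\,dy$ has marginals $K(x,x)\,dx$. For admissible, possibly complex, $g\in\on{L}^2(\torus)$ define
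\begin{equation}\label{sigma}
\sigma(g)^2=\sigma_n(g)^2=\|QgP\|_\HS^2=\frac12\int|\Delta g|^2\,d\nu .
\end{equation}

\begin{prop}\label{basic}
Let $g\in\on{L}^2(\torus)$ be admissible.
\begin{enumerate}[(i)]
\item If $g$ is bounded, then $\erw\prod_jg(\theta_j)=\det(PgP)$, the determinant being taken on the range of $P$. If $g$ is real, then $\sum_j g(\theta_j)$ has mean $\tr(PgP)$ and variance $\sigma(g)^2$.
\item One has $\sigma(g)^2\le\sum_j(|j|\wedge N)|\hat g_j|^2$, with equality in the unitary case. If $g$ is a trigonometric polynomial of degree at most $n/4$, then $\sigma(g)^2=\gamma|g|_{1/2}^2$. For fixed $g$, $\liminf_n\sigma_n(g)^2\ge\gamma|g|_{1/2}^2$.
\item One has $K(x,x)\le N$. Moreover, $|K(x,y)|\ge cn$ if $x,y$ are at distance at most $\pi/n$ and $x\notin\calx$. Here $\calx$ is empty in the unitary case, and otherwise consists of two arcs of length $C/n$ around $0$ and $\pi$.
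\end{enumerate}
\end{prop}

\begin{proof}
Part (i) is the determinantal form of Weyl's integration formula, see \cite[Ch.~3]{Meckes}. On the whole of $\on{L}^2$ the matrix of $QgP$ is $(\hat g_{l-k})$, in which $\hat g_j$ occurs $|j|\wedge N$ times, and restriction to $\calh$ does not increase norms. With respect to the vectors $(e_k\pm e_{-k})/\sqrt2$, $k>0$, the entries are $\hat g_{l-k}\pm\hat g_{l+k}$, where $l\ge n/2$. For $0<j\le n/4$, exactly $j$ of them have $l-k=j$. Since $\hat g_j\to0$ as $|j|\to\infty$, this gives (ii). Part (iii) follows from $|s_N|\le N$, from $s_N(x)\ge cn$ for $|x|\le\pi/n$, and from $|s_N(x)|\le1/|\sin(x/2)|$.
\end{proof}

For real admissible $f$ with $\sigma(f)>0$ put $W_n(f)=S(f)/\sigma(f)$, and define $\mu_n(f)$ and $L_n(f)$ by \eqref{defs}. Write $\Psi(a)=\min(a^2,|a|^3)$. We note that
\begin{equation}\label{mubounds}
c/n^2\ \le\ \mu_n(f)^2\ \le\ L_n(f)+L_n(f)^{2/3}.
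\end{equation}
The upper bound holds because $a^2\le\Psi(a)+\Psi(a)^{2/3}$. The lower bound follows from Proposition \ref{basic}(ii) and $\erw|f(\vartheta')-f(\vartheta)|^2\ge c\sum_j\min(j^2/n^2,1)|\hat f_j|^2$. By Proposition \ref{basic}(iii) we also have, for admissible $g$,
\begin{equation}\label{local}
n\,\erw\big[\,|g(\vartheta')-g(\vartheta)|^2\,1_{\{\vartheta\notin\calx\}}\big]\le C\sigma(g)^2 .
\end{equation}

The Kolmogorov distance $d_\calk$ and the Wasserstein distance $d_\calw$ of two real random variables are the $\on{L}^\infty(\rr)$ and $\on{L}^1(\rr)$ distances of their distribution functions. We will use Esseen's smoothing inequalities.

\begin{prop}\label{esseen}
Let $W$ have mean $0$ and variance $1$, let $\zeta$ be standard normal, and put $\chi(t)=(\erw e^{itW}-e^{-t^2/2})/t$. Then for $t_0\ge1$
$$d_\calk(W,\zeta)\le C\int_{-t_0}^{t_0}|\chi|\,dt+\frac C{t_0},\qquad
d_\calw(W,\zeta)\le C\Big(\int_{-t_0}^{t_0}\big(|\chi|^2+|\partial_t\chi|^2\big)dt\Big)^{1/2}+\frac C{t_0}.$$
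\end{prop}
\begin{proof} See, e.g., \cite{Bob}, in particular Section 8 for the second inequality. \end{proof}

\section{Estimates for characteristic functions}
\label{tools}

A dot will denote differentiation in $t$, and a prime differentiation on $\torus$. For an $m\times m$ matrix $T$ let $\adj T$ be its adjugate, so that $T\adj T=\det T$, and put $V(T)=\tr(1-TT^*)$. If $g$ is real and admissible, then $Pe^{ig}P$ is a contraction and $V(Pe^{ig}P)=\sigma(e^{ig})^2$.

\begin{prop}\label{matrix}
Let $T,T_0,T_1$ be contractions.
\begin{enumerate}[(i)]
\item One has $\|\adj T\|\le Ce^{-V(T)/2}$. The derivative of $\adj$ at $T$ in the direction $B$ has norm at most $Ce^{-V(T)/2}\|B\|_\TR$.
\item Put $T_s=(1-s)T_0+sT_1$, $V_s=V(T_s)$ and $\Theta_s=\frac12(V_s-V_1)+i(1-s)\on{Im}\tr(T_1T_0^*)$. Then
$$\det T_1=e^{\Theta_0}\det T_0+\int_0^1e^{\Theta_s}\tr\big((T_1-T_0)\adj(T_s)(1-T_sT_s^*)\big)\,ds .$$
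\end{enumerate}
\end{prop}

\begin{proof}
For any matrix $X$, the norm of $\adj X$ is the product of the $m-1$ largest singular values of $X$. Since $a\le e^{(a^2-1)/2}$, it is at most $e^{(1-V(X))/2}$. For complex $z$ with $|z|\,\|B\|_\TR\le1$ one has $V(T+zB)\ge V(T)-3$, so (i) follows from Cauchy's estimate. For (ii), check that $\Theta_1=0$ and $\partial_s\Theta_s=-\tr((T_1-T_0)T_s^*)$. As $\partial_s\det T_s=\tr((T_1-T_0)\adj T_s)$, the integrand is the derivative of $e^{\Theta_s}\det T_s$.
\end{proof}

The next proposition is a Szeg\H{o} theorem that is uniform over polynomials of degree proportional to $n$. We replace the statistic by a Gaussian variable scale by scale, in the spirit of Lindeberg. The commutator identity in the proof is an operator counterpart of Johansson's change of variables \cite{Joh88}, and the trace norm estimate is the easy half of Peller's theorem on Hankel operators \cite{Peller}.

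\begin{prop}\label{szego}
Let $0<\eta<1$, $a\ge 1$ and $n\ge16$. Let $u$ be a real admissible trigonometric polynomial of degree at most $n/8$ with $\sigma(u)\le a$ and $\|u'\|_\infty\le n\delta$. With constants depending only on $\eta$ and $a$, for $|t|\delta\le c$ one has $\sigma(e^{itu})\ge\frac12|e^{itu}|_{1/2}$ and
$$\erw e^{itS(u)}=e^{-t^2\sigma(u)^2/2}+tZ(t),\qquad
|Z(t)|+|\dot Z(t)|\le C\delta\exp\Big(-\frac{1-\eta}2\,\sigma(e^{itu})^2\Big).$$
\end{prop}

\begin{proof}
For $\tau\ge0$ let $u_\tau$ have Fourier coefficients $e^{-|j|\tau}\hat u_j$ for $j\neq0$, the constant term being chosen so that $\tr(Pu_\tau P)=0$. Up to that constant, $u_\tau$ is the convolution of $u$ with a Poisson kernel, so $\|u_\tau'\|_\infty\le n\delta$. Put
$$\phi=e^{itu_\tau},\quad T=P\phi P,\quad F=\det T=\erw e^{itS(u_\tau)},\quad \Gamma=\phi P\adj T,\quad h=\partial_\tau u_\tau,$$
and $v_\tau=\sigma(u)^2-\sigma(u_\tau)^2$. Then $P\Gamma=FP$ and
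\begin{equation}\label{derivs}
\partial_\tau F=it\tr(Ph\Gamma),\qquad \partial_\tau v_\tau=-2\tr(PhQu_\tau P)=2\gamma\|u_\tau'\|_2^2 .
\end{equation}

\emph{A differential equation.} Define $Re_k=\frac12\on{sgn}(k)e_k$ and $A=\frac12h-iu_\tau'R$. The operator $A$ preserves $\calh$, because for even $u$ both $u'_\tau$ and $R$ reverse parity. If $h_\pm$ are the parts of $h$ with positive and negative frequencies, then $-iu_\tau'=h_--h_+$. Hence $Ae_k=(\frac12\hat h_0+h_\mp)e_k$ for $\pm k>0$. Since $h$ has degree at most $n/8$, it follows that
$$QAP=0,\qquad P(h-A)Q=0.$$
The second relation and $\tr(PhP)=0$ give $\tr(Ph\Gamma)=\tr(PA\Gamma)-F\tr(PAP)$. The first gives $\tr(P\phi A\bar\phi\,\Gamma)=\tr(T\,PAP\adj T)=F\tr(PAP)$. Therefore
\begin{equation}\label{comm}
\tr(Ph\Gamma)=\tr(PB\Gamma),\qquad B:=A-\phi A\bar\phi=-iu_\tau'\phi\,[\bar\phi,R].
\end{equation}
The commutator $[u_\tau,A]=-iu'_\tau[u_\tau,R]$ has finite rank and vanishes on the range of $Q$. So its trace on $\calh$ equals
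$$\tr(P[u_\tau,A]P)=-\tr(PAQu_\tau P)=-\tr(PhQu_\tau P)=\tfrac12\partial_\tau v_\tau .$$
As $B=0$ at $t=0$ and $\dot B=-i\phi[u_\tau,A]\bar\phi$, the operator $B$ is of trace class, with trace $-\frac{it}2\partial_\tau v_\tau$ on $\calh$. Inserting $1=P+Q$ into \eqref{comm}, we obtain
$$\partial_\tau F=\tfrac12t^2(\partial_\tau v_\tau)F+it\rho_\tau,\qquad \rho_\tau:=\tr(PBQ\Gamma)-F\tr(BQ).$$
Since $F\to1$ and $v_\tau\to\sigma(u)^2$ as $\tau\to\infty$, the claimed representation holds with
\begin{equation}\label{Z}
Z(t)=-i\int_0^\infty e^{-t^2v_\tau/2}\rho_\tau\,d\tau .
\end{equation}

\emph{Trace norms.} We claim that
\begin{equation}\label{tracenorm}
\|BQ\|_\TR+\|\dot BQ\|_\TR\le C\delta t^2\|u_\tau'\|_2^2 .
\end{equation}
It suffices to prove this on the whole of $\on{L}^2$. Let $\Pi_M$ project onto the frequencies $|k|\le M$. If $p$ is a trigonometric polynomial of degree at most $M$, then $[p,R]=[\Pi_Mp\Pi_M,R]$. Hence $\|[p,R]\|_\TR\le(2M+1)\|p\|_1$, and $[p,R]Q=0$ if $M\le n/4$. Let $E_M(g)$ be the $\on{L}^1$ distance from $g$ to the trigonometric polynomials of degree at most $M$. Jackson's inequality \cite[Ch.~7]{DL} states that $E_M(g)\le CM^{-2}E_M(g'')$. Expanding $\bar\phi$ in a telescoping series of best approximations of degrees at most $M_l=2^ln/4$, we get
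$$\|[\bar\phi,R]Q\|_\TR\le C\sum_{l\ge0}M_lE_{M_l}(\phi)\le\frac Cn E_{n/4}(\phi'').$$
Now $\phi''=itu_\tau''\phi-t^2(u_\tau')^2\phi$, where $\|u_\tau''\|_2\le\frac n8\|u_\tau'\|_2$ and $\|\phi_{>n/8}\|_2\le\frac8n|t|\,\|u_\tau'\|_2$. So
$$E_{n/4}(\phi'')\le|t|\,\|u_\tau''\phi_{>n/8}\|_1+t^2\|u_\tau'\|_2^2\le2t^2\|u_\tau'\|_2^2,$$
which proves the bound for $BQ$.

Next, $\phi'=itu_\tau'\phi$ implies
\begin{equation}\label{tail}
\|(\phi')_{>n/4}\|_2\le|t|n\delta\,\|\phi_{>n/8}\|_2,
\end{equation}
and thus $\|\phi_{>n/4}\|_2\le32\delta t^2\|u_\tau'\|_2/n$. Write $\dot BQ=-u_\tau'\phi\,[u_\tau,R]\,\Pi_{n/8}\bar\phi Q$. The estimates
$$\|u_\tau'\|_\infty\le\sqrt n\,\|u_\tau'\|_2,\qquad \|[u_\tau,R]\|_\HS\le|u|_{1/2}\le C,\qquad \|\Pi_{n/8}\bar\phi Q\|_\HS\le\sqrt n\,\|\phi_{>n/4}\|_2$$
complete the proof of \eqref{tracenorm}.

\emph{Damping.} The unitary matrix $U=\exp(-itPu_\tau P)$ has determinant $1$. So $\Gamma=Y\adj(PY)$ with $Y=\phi PU$. Here $\dot Y=i\phi Qu_\tau PU$, whence $\|\dot Y\|\le a$ and $\|P\dot Y\|_\TR\le a\,\sigma(\phi)$. By Proposition \ref{matrix}(i),
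$$\|\Gamma\|+\|\dot\Gamma\|\le C(1+\sigma(\phi))e^{-\sigma(\phi)^2/2},$$
and the same bound holds for $|F|+|\dot F|$, since $P\Gamma=FP$. Put $b_\tau=\sigma(\phi)^2+t^2v_\tau$. From \eqref{derivs}, \eqref{Z}, \eqref{tracenorm} and $|t|v_\tau\le a\sqrt{b_\tau}$ we deduce
\begin{equation}\label{Zbound}
|Z|+|\dot Z|\le C\delta\int_0^\infty(1+b_\tau)e^{-b_\tau/2}\,t^2\,\partial_\tau v_\tau\,d\tau .
\end{equation}

By \eqref{tail}, $|\phi_{>n/4}|_{1/2}\le6|t|\delta\,|\phi|_{1/2}$. So Proposition \ref{basic}(ii) yields
\begin{equation}\label{compare}
\sigma(\phi)=\sqrt\gamma\,|\phi|_{1/2}\,\big(1+\on{O}(|t|\delta)\big)
\end{equation}
for all $\tau$. For $\tau=0$ this gives the first assertion. Since $x\mapsto x^2-|e^{ix}-1|^2$ is convex, \eqref{douglas} shows that $g\mapsto t^2|g|_{1/2}^2-|e^{itg}|_{1/2}^2$ is a convex and rotation invariant functional on real functions. By Jensen's inequality its value at $u_\tau$ is at most its value at $u$, that is,
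$$\gamma|\phi|_{1/2}^2+t^2v_\tau\ge\gamma|e^{itu}|_{1/2}^2 .$$
If $|t|\delta$ is small enough, this and \eqref{compare} give $b_\tau\ge(1-\eta/2)\sigma(e^{itu})^2$. As also $b_\tau\ge t^2v_\tau$,
$$(1+b_\tau)e^{-b_\tau/2}\le C\,e^{-\eta t^2v_\tau/8}\,e^{-(1-\eta)\sigma(e^{itu})^2/2}.$$
Inserting this into \eqref{Zbound} finishes the proof.
\end{proof}

The damping factor need not decay monotonically in $|t|$. If $u$ is close to a step function, it returns to order one at certain frequencies. The following estimate, of the type used by Hal\'asz \cite{Hal} for independent summands, limits the total effect of such returns. The two inequalities in its proof are familiar from the lifting theory of circle valued Sobolev maps, see \cite{BB, BM}.

\begin{prop}\label{halasz}
For every smooth nonconstant real function $u$ on $\torus$ and every $a\ge1$, the set $\{t\in\rr: |e^{itu}|_{1/2}\le a\}$ has Lebesgue measure at most $28a^3/|u|_{1/2}$. Consequently, for $\lambda>0$ and a constant $C_\lambda$ depending only on $\lambda$,
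$$\int_\rr\exp\big(-\lambda|e^{itu}|_{1/2}^2\big)\,dt\le \frac{C_\lambda}{|u|_{1/2}} .$$
\end{prop}

\begin{proof}
Let $b\in(0,\infty)$ be the supremum of $\|u\circ\alpha-\int u\circ\alpha\|_2$ over the M\"obius automorphisms $\alpha$ of the disk. Let $\phi=e^{itu}$ satisfy $|\phi|_{1/2}\le a$. If $\psi$ is smooth with mean zero and $\|\psi'\|_2=1$, then $\|\psi\|_\infty\le2$ and $|\psi|_{1/2}\le1$. Hence
$$\Big|t\int u\psi'\Big|=\Big|\int\phi'\,\bar\phi\psi\Big|\le|\phi|_{1/2}\,|\bar\phi\psi|_{1/2}\le a(2a+1)\le3a^2 .$$
The same applies to $u\circ\alpha$, so $|t|\le3a^2/b$.

Now let $|s|\le1/b$, and let $\Phi$ be the harmonic extension of $e^{isu}$. For all $\alpha$,
$$|\Phi(\alpha(0))|=\Big|\int e^{isu\circ\alpha}\Big|\ge1-\frac{s^2b^2}2\ge\frac12 .$$
Thus $\Phi$ has a smooth argument on the closed disk. This argument extends $su$, and its gradient is bounded by $2|\nabla\Phi|$. Dirichlet's principle gives $|s|\,|u|_{1/2}\le2|e^{isu}|_{1/2}$.

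If $t_1,t_2$ belong to the set in question, then $|e^{i(t_1-t_2)u}|_{1/2}\le2a$ by \eqref{douglas}. So $|t_1-t_2|\le1/b$ implies $|t_1-t_2|\le4a/|u|_{1/2}$. As the set is covered by at most $7a^2$ intervals of length $1/b$, the first claim follows. Summation over $a=1,2,\dots$ gives the second.
\end{proof}

Finally, we split a test function into a polynomial and a rough remainder. We smooth the local medians of $f$ rather than $f$ itself. By a variant of L\'evy's symmetrization inequality, this controls the remainder also modulo $2\pi/t$, as stated in (iv).

\begin{prop}\label{split}
Let $f$ be real and admissible with $\sigma(f)=1$ and $\mu:=\mu_n(f)\le1$. Put $L=L_n(f)$. Then $f=u+w$, where $u$ is a real admissible trigonometric polynomial of degree at most $n/8$, and the following hold.
\begin{enumerate}[(i)]
\item $\|u'\|_\infty\le Cn\mu$, $\ n\|w\|_2^2\le C$, and $\sigma(u)\le C$.
\item $n\int_Jw^2\le C\mu^2$ for every arc $J$ of length $2\pi/n$, and $\|wp\|_2\le C\mu\|p\|_2$ for every linear combination $p$ of the $e_k$ with $|k|\le n$.
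\item $n\int\Psi(w)\le CL$ and $L\le Cn\int\Psi(w)+C\mu$.
\item There is an absolute constant $C_1\ge 1$ such that for $|t|\mu\le\pi/32$
$$n\|e^{itw}-1\|_2^2+\sigma(e^{itu})^2\le C_1\big(1+\sigma(e^{itf})^2\big).$$
\end{enumerate}
\end{prop}

\begin{proof}
Cut $\torus$ at the multiples of $\pi/(2n)$ into consecutive arcs $I_k$, $k\in\zz/4n\zz$. For $G\ge0$,
\begin{equation}\label{cells}
\sum_k\big(\avg_{I_k\times I_k}G+\avg_{I_k\times I_{k+1}}G\big)\le16\,n\,\erw\, G(\vartheta,\vartheta').
\end{equation}
For $G=|\Delta f|^2$ each single average is at most $16\mu^2$, and the right hand side is at most $C$, by \eqref{local} and $\mu\le1$.

Let $m_k$ be the smallest median of $f$ on $I_k$, and put $d_k=m_{k+1}-m_k$ and $g=\sum m_k1_{I_k}$. By the definition of a median, every nondecreasing $\Phi\ge0$ satisfies
\begin{equation}\label{levy}
\avg_{I_k}\Phi(|f-m_k|)\le2\avg_{I_k\times I_k}\Phi(|\Delta f|),\qquad
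\Phi(|d_k|)\le4\avg_{I_k\times I_{k+1}}\Phi(|\Delta f|).
\end{equation}
In particular $\avg_{I_k}(f-m_k)^2\le32\mu^2$ and $|d_k|\le8\mu$.

Let $u$ be the convolution of $g$ with a Jackson kernel, that is, with an even trigonometric polynomial of degree at most $n/8$ and integral $1$ that is bounded by $Cn(1+n|x|)^{-4}$. With $|k-l|$ denoting cyclic distance,
\begin{equation}\label{jackson}
|u(x)-g(x)|+\frac{|u'(x)|}n\le C\sum_l\frac{|d_l|}{(1+|k-l|)^3}\qquad(x\in I_k).
\end{equation}
The function $\Psi$ is comparable to a convex function, and $\Psi(2a)\le8\Psi(a)$. So \eqref{cells}--\eqref{jackson} and Jensen's inequality give the first two bounds in (i) and the first bounds in (ii) and (iii). Also $\sigma(u)\le1+\sqrt N\|w\|_2\le C$. The second bound in (ii) follows from the first, because
$$\frac1n\sum_k\sup_{I_k}|p|^2\le C\|p\|_2^2+\frac Cn\|p\|_2\|p'\|_2\le C\|p\|_2^2 .$$
The second bound in (iii) follows from $n\,\erw|u(\vartheta')-u(\vartheta)|^3\le C\mu\|u'\|_2^2/n\le C\mu\,\sigma(u)^2$.

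For (iv), Chebyshev's inequality shows that each of the sets
$$I_k^\pm=\{y\in I_k: 0\le\pm(f(y)-m_k)\le12\mu\}$$
occupies at least a quarter of $I_k$. If $|a|\le\pi$, $|b|\le\pi/2$ and $ab\le0$, then $|e^{ia}-1|^2\le2|e^{ia}-e^{ib}|^2$. For $x\in I_k$, apply this with $a\equiv t(f(x)-m_k)$ modulo $2\pi$ and $b=t(f(y)-m_k)$, where $y$ runs through the appropriate one of $I_k^\pm$. This gives
$$\avg_{I_k}|e^{it(f-g)}-1|^2\le8\avg_{I_k\times I_k}|\Delta e^{itf}|^2 .$$
On $I_k^-\times I_{k+1}^+$ or on $I_k^+\times I_{k+1}^-$, according to the sign of $d_k$, we have $|td_k|\le|t\Delta f|\le32|t|\mu\le\pi$. Hence $t^2d_k^2\le C\avg_{I_k\times I_{k+1}}|\Delta e^{itf}|^2$. Since $|e^{itw}-1|\le|e^{it(f-g)}-1|+|t|\,|g-u|$, it follows from \eqref{jackson}, \eqref{cells} and \eqref{local} that
$$n\|e^{itw}-1\|_2^2\le Cn\,\erw|e^{itf(\vartheta')}-e^{itf(\vartheta)}|^2\le C\big(1+\sigma(e^{itf})^2\big).$$
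It remains to note that $\sigma(e^{itu})\le\sigma(e^{itf})+\sqrt N\|e^{itw}-1\|_2$.
\end{proof}

\section{Rates of convergence for arbitrary linear statistics}
\label{rates}

We now come to the main result.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. Let $M_n$ be Haar distributed on $\on{U}_n$, $\on{SO}_n$, $\on{O}_n\setminus\on{SO}_n$ or $\on{USp}_n$. Let $f\in\on{L}^2(\torus)$ be real, even outside the unitary case, and such that $\sigma_n(f)>0$. Then, for $\zeta$ standard normal and for both $d=d_\calk$ and $d=d_\calw$,
$$c\,\min(L_n(f),1)^2-\mu_n(f)\ \le\ d(W_n(f),\zeta)\ \le\ C\big(\mu_n(f)+L_n(f)\big).$$
In particular, $d(W_n(f),\zeta)\le C\,L_n(f)^{1/3}$.
\end{theorem}

\begin{remark}
Both terms of the upper bound are needed, already for $\on{U}_n$. For the indicator of a half circle, $\mu_n\asymp\sigma_n^{-1}$ and $L_n\asymp\sigma_n^{-3}$, while $d\ge c/\sigma_n$ because the statistic is integer valued. So the exponent $1/3$ is optimal as well.

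For $f(x)=g(nx)$ the statistic is a sum of $n$ iid copies of $g(\vartheta)$, see \cite{Rains}, and $\mu_n=\sqrt{2/n}$. The theorem thus contains the Berry--Esseen theorem for iid summands. If $g$ is the indicator of a set of measure $p$ with $1\ll np\ll n$, then $d\asymp L_n\asymp(np)^{-1/2}\gg\mu_n$.
\end{remark}

\begin{remark}
No such local bound holds for determinantal processes in general. The projection onto the frequencies $\{0,\dots,n-2\}\cup\{2n\}$ defines a process with the same density and the same microscopic limit as the eigenvalues of $\on{U}_n$. For $f=\cos$ one has $\mu_n+L_n=\on{O}(1/n)$. However, the matrix of $Pe^{itf}P$ is asymptotically block diagonal, and its determinant tends to $e^{-t^2/4}\int e^{it\cos x}dx$. So the limit is not Gaussian.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
We normalize $f$ so that $\sigma(f)=1$ and $\tr(PfP)=0$, and write $\mu=\mu_n(f)$, $L=L_n(f)$. Since $d\le2$, we may assume that $\mu$ is less than a small absolute constant. By \eqref{mubounds} this forces $n\ge16$, and the last assertion of the theorem follows from the upper bound.

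Let $f=u+w$ as in Proposition \ref{split}, and let $|t|\le c/\mu$. For $0\le s\le1$ put
$$\phi_s=(1-s)e^{itu}+se^{itf},\qquad T_s=P\phi_sP,\qquad V_s=V(T_s).$$
Write $V=V_1=\sigma(e^{itf})^2$ and $F(t)=\det T_1=\erw e^{itS(f)}$. By Proposition \ref{split}(iv),
\begin{equation}\label{Vs}
V_s=(1-s)V_0+sV+s(1-s)\|T_1-T_0\|_\HS^2\le C(1+V).
\end{equation}

\emph{Removing the rough part.} Let $\xi(x,y)=f(x)-u(y)=w(x)+\Delta u(x,y)$. Then $\ell:=\int\xi\,d\nu=\tr(PwP)=-\tr(PuP)$, and
$$\on{Im}\tr(T_1T_0^*)=\int\sin(t\xi)\,d\nu=t\ell+\beta,\qquad \beta:=\int(\sin t\xi-t\xi)\,d\nu .$$
Moreover $\det T_0=e^{-it\ell}\,\erw e^{itS(u)}$. The unitary matrix $U_s=\exp(-itP(u+sw)P)$ has determinant $e^{it(1-s)\ell}$. With $Y_s=U_sT_s$ and $X_s=U_s(T_1-T_0)/t$, Proposition \ref{matrix}(ii) therefore takes the form
\begin{equation}\label{interp}
\begin{split}
F(t)={}&e^{(V_0-V)/2+i\beta}\,\erw e^{itS(u)}\\
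&+t\int_0^1e^{(V_s-V)/2+i(1-s)\beta}\tr\big(X_s\adj(Y_s)(1-Y_sY_s^*)\big)\,ds .
\end{split}
\end{equation}

We estimate each factor together with its derivative in $t$. First,
$$\dot Y_s=iU_s\big(P(u+sw)Q\phi_sP+sPw(\phi_1-\phi_s)P\big),$$
so that by Proposition \ref{split}(i) and (iv)
$$\|\dot Y_s\|_\TR\le\sigma(u+sw)\,\sigma(\phi_s)+N\|w\|_2\|e^{itw}-1\|_2\le C\sqrt{1+V}.$$
A bound of the same form follows for the trace norm of $\partial_t(1-Y_sY_s^*)$, and hence for $|\dot V_s|$. Note that $\|1-Y_sY_s^*\|_\TR=V(Y_s)=V_s$.

Second, $X_s=U_sPe^{itu}qP$ with $q=(e^{itw}-1)/t$, where $|q|\le|w|$ and $|\dot q|\le w^2$. Thus
$$\dot X_s=U_s\big(iPuQe^{itu}qP-isPwPe^{itu}qP+Pe^{itu}\dot qP\big).$$
As $\|wP\|\le C\mu$ by Proposition \ref{split}(ii), we get $\|X_s\|+\|\dot X_s\|\le C\mu$.

Third, $|e^{it\xi}-1|\le|e^{itw(x)}-1|+|e^{it\Delta u}-1|$, and so
$$|\dot\beta|\le\|\xi\|_{\on{L}^2(\nu)}\,\|e^{it\xi}-1\|_{\on{L}^2(\nu)}\le C\sqrt{1+V}.$$

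By Proposition \ref{matrix}(i) and \eqref{Vs}, the integral in \eqref{interp} and its derivative are bounded by $C\mu(1+V)^{3/2}e^{-V/2}$. To the first term of \eqref{interp} we apply Proposition \ref{szego} with $\delta=C\mu$ and $\eta=1/(4C_1)$, so that $\eta V_0\le(1+V)/4$. Altogether, for $|t|\le c/\mu$,
\begin{equation}\label{FG}
F(t)=G(t)+tH(t),\qquad |H(t)|+|\dot H(t)|\le C\mu\,e^{-V/4},
\end{equation}
where
$$G(t)=\exp\Big(-\tfrac12\big(t^2\sigma(u)^2-V_0\big)-\tfrac12V+i\beta\Big).$$

\emph{The main term.} Put $r(x)=e^{ix}-1-ix+x^2/2$. By \eqref{sigma}, $G(t)=e^{-t^2/2+\Lambda(t)}$ with
$$\Lambda(t)=\frac12\on{Re}\int\big(r(t\Delta f)-r(t\Delta u)\big)\,d\nu+i\on{Im}\int r(t\xi)\,d\nu .$$
Since $|r''(x)|\le|x|$, the function $\Phi(a)=\partial_t\, r(ta)=a\,r'(ta)$ satisfies
\begin{equation}\label{additive}
|\Phi(a+b)-\Phi(a)-\Phi(b)|\le2t^2|ab|\,(|a|+|b|).
\end{equation}
For fixed $y$, apply Proposition \ref{split}(ii) to $K(\cdot,y)$ and to $(u-u(y))K(\cdot,y)$. This gives
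$$\int|w(x)|K(x,y)^2\,dx\le C\mu K(y,y),\qquad \int w(x)^2(\Delta u)^2\,d\nu\le C\mu^2 .$$
With the Cauchy--Schwarz inequality and Proposition \ref{split}(i), it follows that
$$\int\Big(|w(x)|\,w(y)^2+|w(x)|\,(\Delta u)^2+w(x)^2\,|\Delta u|\Big)\,d\nu\le C\mu .$$
Now use \eqref{additive} to expand $\Delta f=\Delta u+w(x)-w(y)$ and $\xi=\Delta u+w(x)$ in the formula for $\dot\Lambda$. Since $\on{Re}\Phi$ is even, $\on{Im}\Phi$ is odd and $\nu$ is symmetric, we find
\begin{equation}\label{Lambda}
|\dot\Lambda(t)-\dot\Lambda_0(t)|\le C\mu t^2,\qquad \Lambda_0(t):=\int r(tw(x))K(x,x)\,dx .
\end{equation}

\emph{The upper bound.} We may assume that $\varepsilon:=\mu+L$ is small. Let $|t|\le t_0:=c/\varepsilon$, with $c$ sufficiently small. Since $|\Phi(a)|\le2(|t|+t^2)\Psi(a)$, \eqref{Lambda} and Proposition \ref{split}(iii) give
\begin{equation}\label{Lambdadot}
|\dot\Lambda(t)|\le C\varepsilon\,(|t|+t^2).
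\end{equation}
We claim that
\begin{equation}\label{decay}
|G(t)|\le Ce^{-ct^2}\quad(|t|\le t_0),\qquad \int_{-t_0}^{t_0}e^{-V/4}\,dt\le C .
\end{equation}
Note that $V_0\le t^2\sigma(u)^2$ by \eqref{sigma}.

If $\sigma(u)\le\frac12$, then $N\|w\|_2^2\ge\sigma(w)^2\ge\frac14$. On the other hand,
$$N\int w^21_{\{|tw|>1\}}\le(1+|t|)\,N\int\Psi(w)\le C(1+t_0)L\le\tfrac18 .$$
So $n\|e^{itw}-1\|_2^2\ge ct^2$, and Proposition \ref{split}(iv) gives $1+V\ge ct^2$. As $|G|\le e^{-V/2}$, this proves \eqref{decay}.

If $\sigma(u)>\frac12$, then $V_0\le C_1(1+V)$ yields
$$-2\log|G|\ge\frac{t^2\sigma(u)^2-V_0}{C_1}+V\ge\frac{t^2}{4C_1}-1 .$$
By Proposition \ref{szego} it also yields $1+V\ge|e^{itu}|_{1/2}^2/(4C_1)$. Since $|u|_{1/2}\ge\sigma(u)>\frac12$, the second part of \eqref{decay} follows from Proposition \ref{halasz}.

By \eqref{FG},
$$\chi(t):=\frac{F(t)-e^{-t^2/2}}t=H(t)+\frac{\Lambda(t)}t\int_0^1e^{s\Lambda(t)-t^2/2}\,ds .$$
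The modulus of the integrand is at most $\max(|G(t)|,e^{-t^2/2})$. So \eqref{FG}, \eqref{Lambdadot}, \eqref{decay} and $\Lambda(0)=0$ imply
$$|\chi(t)|+|\dot\chi(t)|\le C\varepsilon\,\big(e^{-V/4}+e^{-ct^2}\big)\qquad(|t|\le t_0).$$
Proposition \ref{esseen} and \eqref{decay} now give $d\le C\varepsilon$ for both distances.

\emph{The lower bound.} We use the positivity of $\on{Re}r$, as is done for sums of independent variables (compare \cite{HB}). Here only $\mu$ is assumed to be small. By Proposition \ref{split}(i), $\Lambda_0$ and $\dot\Lambda_0$ are bounded on bounded intervals, uniformly in $f$ and $n$. By \eqref{FG} and \eqref{Lambda}, on every bounded interval we have, for small $\mu$,
\begin{equation}\label{accompany}
F(t)=e^{-t^2/2+\Lambda_0(t)}+\on{O}(\mu).
\end{equation}
Fix a smooth probability density $\psi$ supported in $[1,2]$, and set
$$h(x)=\int\psi(t)\,e^{-i\on{Im}\Lambda_0(t)}\,e^{itx}\,dt .$$
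Then $h'$ is bounded. By Plancherel's theorem $(1+|x|)h'(x)$ is bounded in $\on{L}^2(\rr)$, so $h'$ is bounded in $\on{L}^1(\rr)$. Hence $|\erw h(S(f))-\erw h(\zeta)|\le Cd$ for both distances. By \eqref{accompany}, this difference of expectations equals
$$\int\psi(t)\,e^{-t^2/2}\big(e^{\on{Re}\Lambda_0(t)}-1\big)\,dt+\on{O}(\mu).$$
Since $\on{Re}r(ta)\ge c\min(a^2,a^4)$ for $1\le t\le2$, we obtain
$$\int\min(w^2,w^4)K(x,x)\,dx\le C(d+\mu).$$
By the Cauchy--Schwarz inequality, $\int\Psi(w)K(x,x)\,dx\le C\sqrt{d+\mu}$. Finally, $K(x,x)\ge cn$ outside $\calx$, and $n\int_\calx w^2\le C\mu^2$. So Proposition \ref{split}(iii) gives $L\le C\sqrt{d+\mu}$, as required.
\end{proof}

For many test functions the theorem takes a simpler form. Let
$$\omega_n(f)=\sup_J\big(\avg_J|f-\avg_Jf|^2\big)^{1/2},$$
the supremum being taken over all arcs of length at most $4\pi/n$. This is at most the modulus of continuity of $f$ at $4\pi/n$. It is bounded in $n$ if $f$ has bounded mean oscillation.

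\begin{cor}\label{bmo}
In the setting of Theorem \ref{main},
$$d(W_n(f),\zeta)\le C\,\frac{\omega_n(f)}{\sigma_n(f)} .$$
For every fixed nonconstant real admissible $f$ of bounded mean oscillation, the right hand side tends to $0$. If moreover $f$ is H\"older continuous of order $\alpha\le1$, it is $\on{O}(n^{-\alpha})$.
\end{cor}

\begin{proof}
Let $\sigma(f)=1$, and assume without loss of generality that $\omega=\omega_n(f)$ is small. Clearly $\mu_n\le C\omega$. Take $w$ from Proposition \ref{split}, and let $J$ be an arc of length $2\pi/n$. For a suitable $\lambda=C\omega$, we have $\avg_Jw^2\le\lambda^2$, and $w$ has mean oscillation at most $\lambda$ on all subarcs of $J$. Perform a Calder\'on--Zygmund decomposition of $w^2$ on $J$ at the level $\lambda^2$. Outside the stopping intervals, $|w|\le\lambda$. These intervals have total measure at most $\lambda^{-2}\int_Jw^2$, and on each of them the mean of $|w|^3$ is at most $C\lambda^3$ by the John--Nirenberg inequality. So $\int_J|w|^3\le C\omega\int_Jw^2$. Proposition \ref{split}(i) and (iii) now give $L_n\le C\omega$, which proves the inequality.

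Let $f$ be fixed. By Proposition \ref{basic}(ii), $\liminf\sigma_n(f)>0$, and $\sigma_n(f)\to\infty$ if $f\notin H^{1/2}$. If $f\in H^{1/2}$, then $\omega_n(f)\to0$, because the squared mean oscillation on an arc $J$ is at most a constant times the part of the integral \eqref{douglas} over $J\times J$. The remaining assertions follow.
\end{proof}

\begin{remark}
In the setting of \cite{DS}, where the group is $\on{U}_n$ and $\hat f_j=\on{O}(|j|^{-\kappa})$, the corollary gives the rate $n^{1-\kappa}$ for $1<\kappa<2$, the rate $(\log n)/n$ for $\kappa=2$, and the rate $1/n$ for $\kappa>2$. These rates persist if $\sigma_n(f)$ is replaced by its limit, from which it differs by $\on{O}(n^{2-2\kappa})$.
\end{remark}

\section{Criteria for asymptotic normality}
\label{criteria}

We now let the test function depend on $n$ in an arbitrary way.

\begin{cor}\label{LF}
For each $n$ let $M_n$ and $f_n$ be as in Theorem \ref{main}, and define $D_n$, $\mu_n$, $L_n$ by \eqref{defs} with $f=f_n$. The following are equivalent.
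\begin{enumerate}[(i)]
\item $n\,\erw[D_n^2\,1_{\{|D_n|>\epsilon\}}]\to0$ for every $\epsilon>0$.
\item $L_n\to0$.
\item $\mu_n\to0$, and $W_n(f_n)$ converges in distribution to $\on{N}(0,1)$.
\end{enumerate}
\end{cor}

\begin{proof}
Clearly (ii) implies (i). If (i) holds, then $\mu_n^2\le\epsilon^2+\on{o}(1)$ for every $\epsilon$. So $n\erw D_n^2\le C$ for large $n$ by \eqref{local}, and $L_n\le C\epsilon+\on{o}(1)$. The equivalence of (ii) and (iii) follows from Theorem \ref{main} and \eqref{mubounds}.
\end{proof}

As in the Lindeberg--Feller theorem, the converse direction includes a negligibility condition. For a large class of test functions we can show that this condition is forced by the CLT.

\begin{theorem}\label{sobolev}
Let $M_n$ be Haar distributed on $\on{U}_n$, and let $f_n$ be nonconstant real functions with $|f_n|_{1/2}=\on{O}(\sigma_n(f_n))$. Then $W_n(f_n)$ converges in distribution to $\on{N}(0,1)$ if and only if $\mu_n(f_n)\to0$.

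In particular, for nonconstant real trigonometric polynomials $f_n$ of degree $\on{O}(n)$, this convergence holds if and only if $\|f_n'\|_\infty=\on{o}(n\,\sigma_n(f_n))$.
\end{theorem}

\begin{proof}
Let $\sigma_n(f_n)=1$. In this proof, constants may depend on $\sup_n|f_n|_{1/2}$.

\emph{Sufficiency.} Let $J$ be an arc of length $2\pi/n$. Let $b_J$ be the part of the integral \eqref{douglas} for $f_n$ in which both variables lie in the concentric arc of twice the length. The scale invariant Sobolev embedding of $H^{1/2}$ into $\on{L}^4$ gives $\erw[D_n^4\mid\vartheta\in J]\le Cb_J^2$. By the Cauchy--Schwarz inequality, $\erw[|D_n|^3\mid\vartheta\in J]\le C\mu_nb_J$. Summing over $n$ disjoint arcs yields $L_n\le C\mu_n$, and Theorem \ref{main} applies.

\emph{Necessity.} Suppose that the CLT holds, but that $\mu_n(f_n)\ge\mu_0>0$ along a subsequence. We will split off the microscopic features of $f_n$, and show that they contribute to the variance but not to the Gaussian tail. Let $\mu^*(g)=\sigma_n(g)\mu_n(g)$. This is a seminorm, and by \eqref{defs} and \eqref{local}
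\begin{equation}\label{mustar}
\mu^*(g)\le C\min\big(\|g\|_\infty,\ \|g'\|_\infty/n,\ \sqrt n\,\|g\|_2,\ \sigma_n(g)\big).
\end{equation}

The decomposition follows Jaffard \cite{Jaf}. Expand $f_n$, up to a constant, as $\sum c_{lk}\psi_{lk}$ in periodized compactly supported $\on{C}^2$ wavelets. Here $l\ge0$, $0\le k<2^l$, and $\psi_{lk}$ has width of order $2^{-l}$ and is normalized by $\|\psi_{lk}\|_2^2=2^{-l}$. The $H^{1/2}$ seminorm of such a series is comparable to the $\ell^2$ norm of its coefficients, see \cite{Meyer}. For an integer $R\ge1$, let $g_{n,R}$ be the sum of the terms with $|l-\log_2n|\le R$ and $|c_{lk}|\ge R^{-2}$. This function is bounded by a constant $C_R$ and is supported in at most $C_R$ arcs of length $C_R/n$.

Of the remaining terms, those with $l<\log_2n-R$ add up to a function with derivative at most $C2^{-R}n$. Those with $l>\log_2n+R$ add up to a function with squared $\on{L}^2$ norm at most $C2^{-R}/n$. The sum of the others is bounded by $C/R$. So \eqref{mustar} gives $\mu^*(f_n-g_{n,R})\le C/R$.

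Along a further subsequence, the sum of the squared coefficients of $g_{n,R}$ converges for every $R$. The limits increase to a finite value as $R\to\infty$. If $R_n\to\infty$ slowly enough, then $g_n=g_{n,R_n}$ and $h_n=f_n-g_n$ therefore satisfy
\begin{equation}\label{profiles}
\lim_{R\to\infty}\limsup_n|g_n-g_{n,R}|_{1/2}=0,\qquad \mu^*(h_n)\to0,\qquad |h_n|_{1/2}\le C .
\end{equation}
We may assume that $\sigma_n(h_n)$ converges to some $s\ge0$.

We claim that $s<1$. The covariance of $S(g_{n,R})$ and $S(h_n)$ equals $\int g_{n,R}(x)\,\Delta h_n\,d\nu$. By chaining through adjacent arcs, the pairs at distance at most $a/n$ contribute at most $C_{R,a}\,\mu^*(h_n)$. The other pairs contribute at most $C_R/\sqrt a$, by the Cauchy--Schwarz inequality and $|s_N(x)|\le\pi/|x|$. So this covariance tends to $0$, and by \eqref{profiles} so does that of $S(g_n)$ and $S(h_n)$. Hence $\sigma_n(g_n)^2\to1-s^2$. But $C\sigma_n(g_n)\ge\mu^*(g_n)\ge\mu_0-\on{o}(1)$, which proves the claim.

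For a sequence $(p_n)$ of real test functions put
$$\mathcal T(p_n)=\limsup_{\lambda\to\infty}\ \limsup_n\ \frac1\lambda\big(2\log\erw e^{\lambda S(p_n)}\big)^{1/2}.$$
By H\"older's inequality, $\mathcal T$ is subadditive. For real $p\in H^{1/2}$, the expectation $\erw e^{S(p)}$ increases with $n$ to the Szeg\H{o} limit (see \cite[Sec.~2.1 and Ch.~6]{Simon}), so that
\begin{equation}\label{subgauss}
\erw e^{S(p)}\le e^{|p|_{1/2}^2/2}.
\end{equation}
Thus, for sequences bounded in $H^{1/2}$, convergence in distribution implies convergence of all exponential moments. By assumption this gives $\mathcal T(f_n)=1$. By the sufficiency part, or trivially if $s=0$, it gives $\mathcal T(h_n)=s$. Moreover, $\mathcal T(g_n-g_{n,R})\to0$ as $R\to\infty$, by \eqref{profiles} and \eqref{subgauss}.

To reach the contradiction $1\le s$, it remains to show that $\mathcal T(g_{n,R})=0$. Let $J$ be an arc of length $a/n$, and let $\#J$ be the number of eigenvalues in $J$. If $p$ is a unit vector in the range of $P$ that vanishes to order $k$ at a point of $J$, then $|p|\le\sqrt n\,a^k/k!$ on $J$ by Taylor's formula. By the min-max principle, the $(k+1)$-st largest eigenvalue of $P1_JP$ is at most $a^{2k+1}/k!^2$. Proposition \ref{basic}(i) now gives, uniformly in $n$,
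$$\log\erw e^{\lambda\#J}\le\sum_{k\ge0}\log\Big(1+\frac{e^\lambda a^{2k+1}}{k!^2}\Big)=\on{O}\Big(\frac{\lambda^2}{\log\lambda}\Big)\qquad(\lambda\to\infty).$$
Since $S(g_{n,R})\le C_R(1+\sum_i\#J_i)$ for at most $C_R$ such arcs $J_i$, H\"older's inequality yields $\mathcal T(g_{n,R})=0$.

\emph{Polynomials.} If $f_n$ has degree $\on{O}(n)$ and $\sigma_n(f_n)=1$, then Proposition \ref{basic}(ii) gives $|f_n|_{1/2}=\on{O}(1)$, and hence $\|f_n''\|_\infty=\on{O}(n^2)$. If $|f_n'|\ge\epsilon n$ at some point, then $|f_n'|\ge\epsilon n/2$ on an arc of length $c\epsilon/n$, so that $\mu_n$ is bounded below in terms of $\epsilon$. Conversely, $\mu_n\le C\|f_n'\|_\infty/n$ by \eqref{mustar}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bob} S.~G. Bobkov, \emph{Proximity of probability distributions in terms of Fourier--Stieltjes transforms}, Russian Math. Surveys 71 (2016), 1021--1079.

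\bibitem{BB} J. Bourgain and H. Brezis, \emph{On the equation $\on{div}Y=f$ and application to control of phases}, J. Amer. Math. Soc. 16 (2003), 393--426.

\bibitem{BD} N. Bradinoff and M. Duits, \emph{On Toeplitz determinants and CUE linear statistics with slow Fourier decay}, arXiv:2608.13182.

\bibitem{BM} H. Brezis and P. Mironescu, \emph{Sobolev Maps to the Circle}, Birkh\"auser, 2021.

\bibitem{Buf} A.~I. Bufetov, \emph{The speed of convergence with respect to the Kolmogorov--Smirnov metric in the Soshnikov central limit theorem for the sine-process}, arXiv:2412.20910.

\bibitem{CL} O. Costin and J.~L. Lebowitz, \emph{Gaussian fluctuation in random matrices}, Phys. Rev. Lett. 75 (1995), 69--72.

\bibitem{CJL} K. Courteaut, K. Johansson and G. Lambert, \emph{From Berry--Esseen to super-exponential}, arXiv:2204.03282.

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.

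\bibitem{DE} P. Diaconis and S.~N. Evans, \emph{Linear functionals of eigenvalues of random matrices}, Trans. Amer. Math. Soc. 353 (2001), 2615--2633.

\bibitem{DGTT} T.-C. Dinh, S. Ghosh, H.-S. Tran and M.-H. Tran, \emph{Gaussian fluctuations for spin systems and point processes: near-optimal rates via quantitative Marcinkiewicz's theorem}, arXiv:2107.08469.

\bibitem{DS} C. D\"obler and M. Stolz, \emph{A quantitative central limit theorem for linear statistics of random matrix eigenvalues}, arXiv:1205.5403.

\bibitem{FTW} R. Feng, G. Tian and D. Wei, \emph{The Berry--Esseen theorem for circular $\beta$-ensemble}, arXiv:1905.09448.

\bibitem{Hal} G. Hal\'asz, \emph{Estimates for the concentration function of combinatorial number theory and probability}, Period. Math. Hungar. 8 (1977), 197--211.

\bibitem{HB} P. Hall and A.~D. Barbour, \emph{Reversing the Berry--Esseen inequality}, Proc. Amer. Math. Soc. 90 (1984), 107--110.

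\bibitem{Jaf} S. Jaffard, \emph{Analysis of the lack of compactness in the critical Sobolev embeddings}, J. Funct. Anal. 161 (1999), 384--396.

\bibitem{Joh88} K. Johansson, \emph{On Szeg\H{o}'s asymptotic formula for Toeplitz determinants and generalizations}, Bull. Sci. Math. 112 (1988), 257--304.

\bibitem{Joh97} K. Johansson, \emph{On random matrices from the compact classical groups}, Ann. of Math. 145 (1997), 519--545.

\bibitem{JL} K. Johansson and G. Lambert, \emph{Multivariate normal approximation for traces of random unitary matrices}, Ann. Probab. 49 (2021), 2961--3010.

\bibitem{KS} J.~P. Keating and N.~C. Snaith, \emph{Random matrix theory and $\zeta(1/2+it)$}, Comm. Math. Phys. 214 (2000), 57--89.

\bibitem{Meckes} E.~S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.

\bibitem{Meyer} Y. Meyer, \emph{Wavelets and Operators}, Cambridge University Press, 1992.

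\bibitem{Peller} V.~V. Peller, \emph{Hankel Operators and Their Applications}, Springer, 2003.

\bibitem{Rains} E.~M. Rains, \emph{High powers of random elements of compact Lie groups}, Probab. Theory Related Fields 107 (1997), 219--241.

\bibitem{Simon} B. Simon, \emph{Orthogonal Polynomials on the Unit Circle, Part 1}, American Mathematical Society, 2005.

\bibitem{Sos00} A. Soshnikov, \emph{The central limit theorem for local linear statistics in classical compact groups and related combinatorial identities}, Ann. Probab. 28 (2000), 1353--1370.

\bibitem{Sos02} A. Soshnikov, \emph{Gaussian limit for determinantal random point fields}, Ann. Probab. 30 (2002), 171--187.

\bibitem{Wie} K. Wieand, \emph{Eigenvalue distributions of random unitary matrices}, Probab. Theory Related Fields 123 (2002), 202--224.

\end{thebibliography}

\end{document}
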